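# A transition in the minimal dissipation of random Markov dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transition matrix measured at a fixed sampling interval bounds the entropy production of the process behind it. We study the best such bound in the lognormal ensemble of Mosam and De Giuli, which has $N$ states, uniformity $\epsilon$ and asymmetry $\gamma$. This bound is the least entropy production $\sigma_{\min}$ of a stationary jump process, with constant rates and finitely many hidden states, that has the measured two-time statistics. We take $N\to\infty$ at fixed $s=\sqrt{\epsilon_c/\epsilon}$, where $\epsilon_c=1/(2\log N)$ is the critical locus proposed for the ensemble. The usual estimate of entropy production is then $O(\log N)$. We prove that for every $\gamma>-1$ and $s>1$, with high probability, $\sigma_{\min}$ is at least a power of $N$. For $\gamma\ge0$ a construction shows that the threshold is exact: $\sigma_{\min}$ is polylogarithmic for $s<1$, and equals $N^{(s-1)^2+o(1)}$ for $1\le s\le 6/5$. At fixed $\epsilon$, $\sigma_{\min}$ is of order $\log N$ for every $\gamma$, including the symmetric limit, where the usual estimate vanishes.

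---

Physical systems evolve in continuous time but are usually recorded as snapshots. Their dissipation is commonly estimated by counting transitions between successive snapshots and comparing forward with backward counts [1,2]. The resulting quantity $\Sigma$ is a lower bound on the entropy production. It is much less clear how close $\Sigma$ comes to the best bound that the same counts allow.

Mosam and De Giuli [3], extending Ref. [4], recently studied $\Sigma$ in an ensemble of random transition matrices. They estimated $\Sigma\approx(1+\gamma)/(2\epsilon)$ at weak heterogeneity, and argued from random matrix theory for a critical locus, asymptotic to $\epsilon_c=1/(2\log N)$ when $\gamma>-1$. Since a transition matrix need not have a continuous-time generator, they used $\Sigma$ as a discrete-time analog of entropy production.

Other work minimizes dissipation over all hidden processes compatible with an observation. This approach was developed by Skinner and Dunkel [5] and Ehrich [6], and its general properties are studied in Ref. [7]. There are also bounds for stroboscopic data without hidden states [8], and bounds from correlation functions [9,10]. Those obtained by contracting relative entropy to two snapshots, as at finite lag in Ref. [10], cannot exceed $\Sigma$. With externally scheduled rates and hidden states, any stochastic matrix can be implemented almost without dissipation [11], whereas an autonomous system must pay for its own clock [12]. To our knowledge, the growth of the minimal dissipation with $N$ has not been determined for a random ensemble.

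Here we show that it links the two themes of Ref. [3]. At fixed $\epsilon/\epsilon_c<1$ and $\gamma>-1$, the logarithmic bound $\Sigma$ can be improved to a power of $N$. For $\gamma\ge0$ and $\epsilon/\epsilon_c\ge25/36$ we find the best power, which vanishes exactly when $\epsilon\ge\epsilon_c$.

The mechanism can be pictured as follows. An autonomous clock jitters. When the observed state changes, the new state must therefore be a plausible successor of the state one time unit earlier, and a plausible predecessor of the state one unit later. Plausible transitions have density $N^{-\epsilon_c/(2\epsilon)}$, so about $N^{1-\epsilon_c/\epsilon}$ states meet both demands. Below $\epsilon_c$ there are typically none. The system must then pass quickly through implausible transitions, which requires a very precise clock.

In IA we define the problem and state the results. Sections IB and IC give a general lower bound, and ID a general construction. In II we apply both to the ensemble. The estimates needed for the construction are proved in the appendices.

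## I. THEORY

### A. Markov models and their realizations

Write $L=\log N$. Let $g_{ab}$ be jointly Gaussian standard variables with $\langle g_{ab}g_{ba}\rangle=-\gamma\in[-1,1]$ for $a\ne b$, and otherwise independent. The ensemble of Ref. [3] is
$$
Q_{ab}=e^{g_{ab}/\sqrt{2\epsilon}},\qquad M_{ab}=\frac{Q_{ab}}{\sum_cQ_{ac}} .
$$
We transpose the convention used there, so that $M_{ab}$ is the probability of $a\to b$. Let $\pi$ be the stationary law. Transition counts measure $F_{ab}=\pi_aM_{ab}$, and $\Sigma=\sum_{a,b}F_{ab}\log(F_{ab}/F_{ba})$.

A *realization* of $F$ is a stationary irreducible jump process $X_t$ on a finite set, together with an observable $Y_t=f(X_t)$, such that
$$
\mathbb P(Y_0=a,\,Y_1=b)=F_{ab}\qquad\text{for all }a,b. \tag{1}
$$
If $X$ has constant rates $w_{\alpha\beta}$, stationary law $\mu$ and fluxes $J_{\alpha\beta}=\mu_\alpha w_{\alpha\beta}$, its entropy production rate is
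$$
\sigma=\sum_{\alpha\ne\beta}J_{\alpha\beta}\log\frac{J_{\alpha\beta}}{J_{\beta\alpha}} .
$$
Let $\sigma_{\min}$ be the infimum of $\sigma$ over realizations. Within this class of processes, it is the best lower bound that can be deduced from $M$. Equation (1) prescribes only two-time statistics. Our lower bounds remain valid if the sampled sequence must also be Markovian, but our constructions are not claimed to have that property.

We set
$$
\epsilon=\frac1{2s^2L},\qquad \gamma_*(s)=-\frac{(2-s^2)^2}{8s^2},
$$
so the critical locus is $s=1$, where $\gamma_*=-1/8$. Statements about the ensemble hold with high probability (w.h.p.), meaning with probability tending to one as $N\to\infty$. Positive constants $c,C$ may depend on the fixed parameters and change from line to line.

Since $F$ has equal marginals, $\Sigma=\sum F_{ab}\log(Q_{ab}/Q_{ba})$. W.h.p. all $|g_{ab}|\le3\sqrt L$, and so $\Sigma\le6sL$.

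**Theorem 1.** *Fix $\gamma>-1$ and $s>1$. There is $c>0$ such that w.h.p. $\sigma_{\min}\ge N^c$. If $s<\sqrt2$, then w.h.p.*
$$
\sigma_{\min}\ge N^{\theta^2-o(1)},\qquad \theta=\min\Big\{s-1,\ \frac{(1+\gamma)s}2,\ \sqrt2-s\Big\}.
$$

**Theorem 2.** *Fix $0<s<\sqrt{3/2}$ and $\gamma>\gamma_*(s)$. W.h.p. $\sigma_{\min}\le L^C$ if $s<1$, and $\sigma_{\min}\le N^{(s-1)^2+o(1)}$ if $s\ge1$.*

**Theorem 3.** *Fix $\epsilon>0$ and $\gamma\in[-1,1]$. W.h.p.*
$$
\Big(\tfrac12\operatorname{erf}\tfrac1{2\sqrt\epsilon}-o(1)\Big)L\le\sigma_{\min}\le CL .
$$
*Under the hypotheses of Theorem 2 instead, w.h.p. $\sigma_{\min}\ge(\frac12-o(1))L$.*

If $1<s\le6/5$ and $\gamma>\gamma_*(s)$, then $\theta=s-1$. The three theorems therefore give the exact exponent.

**Corollary.** *For fixed $0<s\le6/5$ and $\gamma>\gamma_*(s)$, in particular for all $\gamma\ge0$,*
$$
\frac{\log\sigma_{\min}}{\log N}\longrightarrow\Big(\sqrt{\epsilon_c/\epsilon}-1\Big)_+^2\qquad\text{in probability.} \tag{2}
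$$

### B. Entropy production and timing

In IB and IC, $X$ is any stationary finite jump process and $Y$ takes values in $\{1,\dots,N\}$, with $N\ge3$. Define
$$
r_{\alpha\beta}=\frac{(J_{\alpha\beta}-J_{\beta\alpha})_+}{J_{\alpha\beta}},\qquad V(\alpha)=\sum_{\beta\neq\alpha} w_{\alpha\beta}r_{\alpha\beta}^2,
$$
with $0/0=0$. From $\log t\ge1-1/t$ we get $\sum_\alpha\mu_\alpha V(\alpha)\le\sigma$.

We show that transitions which are rare at lag $1$ remain rare at lag $1+h$, except on trajectories that accumulate a large amount of $V$. Rescaling currents at fixed stationary law is a device from uncertainty relations [13]. We combine it with a complex-analytic bound on the reversible part of the dynamics, which removes all dependence on the rates and on the number of hidden states.

*Lemma 1:* Let $\mathcal B$ be a set of pairs with $\mathbb P((Y_0,Y_1)\in\mathcal B)\le\delta$. For $0<h\le1/2$,
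$$
\mathbb P\Big((Y_0,Y_{1+h})\in\mathcal B,\ \int_0^{1+h}\!V(X_t)\,dt\le(h\log h)^{-2}\Big)\le C(\delta+h^2L^2),
$$
where $C$ is an absolute constant.

*Proof:* Split the generator as $\mathcal R+\mathcal D$, where $\mathcal R$ has fluxes $\min(J_{\alpha\beta},J_{\beta\alpha})$ and $\mathcal D$ has fluxes $(J_{\alpha\beta}-J_{\beta\alpha})_+$. Both are Markov generators preserving $\mu$, and $\mathcal R$ is self-adjoint in $L^2(\mu)$. Consider the entire function
$$
\phi(z)=\sum_{(a,b)\in\mathcal B}\big\langle 1_{f=a},\,e^{z\mathcal R+\mathcal D}\,1_{f=b}\big\rangle_\mu .
$$
For real $z\ge0$ it is a probability, and $\phi(1)\le\delta$. For $\operatorname{Re}z\ge0$ the operator $z\mathcal R+\mathcal D$ has nonpositive Hermitian part. Its exponential is then a contraction, so $|\phi(z)|\le\sum_{a,b}\sqrt{\mu(f=a)\mu(f=b)}\le N$.

The three-lines theorem in the variable $\log z$ gives $|\phi(z)|\le N^{2|\arg z|/\pi}$ in the right half-plane. Thus $|\phi|\le\sqrt e$ within distance $1/(4L)$ of $[\frac12,\frac32]$, and Cauchy's estimate gives $|\phi''|\le CL^2$ on that interval. Since $\phi(1-h)\ge0$,
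$$
\phi(1+h)\le\phi(1+h)+\phi(1-h)\le2\delta+Ch^2L^2. \tag{3}
$$

Let $\mathbb P'$ be the law of the process with generator $\mathcal R+\mathcal D/(1+h)$ started from $\mu$. Then $\mathbb P'((Y_0,Y_{1+h})\in\mathcal B)=\phi(1+h)$. Its rates are $w(1-u)$, with $u=hr/(1+h)$. On $[0,1+h]$ the likelihood ratio is
$$
\Gamma=\frac{d\mathbb P}{d\mathbb P'}=\prod_{\rm jumps}(1-u)^{-1}\exp\Big(-\int\sum_\beta w_{X_t\beta}\,u_{X_t\beta}\,dt\Big).
$$
Take $q=2\log(1/h)$, so that $q\ge1$ and $qh\le1$. The variable
$$
\Gamma^q\exp\Big(-\int\sum_\beta w\,\big[(1-u)^{-q}-1-qu\big]\,dt\Big)
$$
has mean one under $\mathbb P$, because it is the likelihood ratio of the rates $w(1-u)^{-q}$. By Taylor's theorem the square bracket is at most $e^2q^2h^2r^2$.

Let $\mathcal G$ be the event that $\int V\le(h\log h)^{-2}$. On $\mathcal G$ the last integral is at most $4e^2$, so $\mathbb P(\Gamma>e,\ \mathcal G)\le Ce^{-q}=Ch^2$. The probability in the lemma is therefore at most $e\,\phi(1+h)+Ch^2$, and (3) completes the proof. $\square$

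### C. Sparse transition graphs

Let $G$ be a directed graph on the observed states, with loops allowed. Let $e(S)$ count its edges with both ends in $S$. Given $0<\eta<1$, put
$$
\lambda=\frac{2}{2-\eta/2},\qquad c_0=2\sum_{t\ge1}t\lambda^{1-t}=\frac{32}{\eta^2},
$$
and choose an integer $t_0\geq1$ with $\lambda^{t_0}\ge v_*:=2c_0(2t_0+1)$.

Call $G$ *$\eta$-sparse* if $e(S)\le(2-\eta)|S|$ whenever $|S|\le v_*$. Call a nonempty set $S$ with $|S|\le v_*$ *tight* if $e(S)\ge2|S|-1$. In an $\eta$-sparse graph, tight sets have at most $1/\eta$ elements.

The next lemma turns a condition on bounded sets into an obstruction at every time resolution. It is modeled on the local-to-global arguments used for random complexes [14], though the proof here is elementary.

*Lemma 2:* Let $G$ be $\eta$-sparse, $k\ge2$ an integer, and $T=\lceil C_\eta\log k\rceil$ with $C_\eta$ large enough. Suppose $y_n\to y_{n+k}$ and $y_n\to y_{n+k+1}$ are edges of $G$ for all $|n|\le Tk$. Then $y_0$ and $y_k$ lie in a common tight set.

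*Proof:* Suppose not. For an interval $I$ of integers let
$$
S_t=\{y_n:\ n\in I+ik,\ |i|\le t\},\qquad v_t=|S_t| .
$$
Take the edges $y_n\to y_{n'}$ with $n\in I+ik$, $n'\in I+(i+1)k$, $n'-n\in\{k,k+1\}$ and $-t\le i<t$. View them as a bipartite graph between tail copies and head copies of the states. This graph contains both copies of $S_{t-1}$. For each $i$ its edges are the image of one zigzag path, so it has at most $2t$ components. Hence
$$
e(S_t)\ge2v_{t-1}-2t. \tag{4}
$$
For $I=\{0,\dots,k\}$, consecutive zigzags share a tail. The graph is then connected, and
$$
e(S_t)\ge2v_{t-1}-1. \tag{5}
$$

Call $I$ *rich* if $v_0\ge c_0$. We claim that $v_{t_0}\ge v_*$ if $I$ is rich or $I=\{0,\dots,k\}$. Otherwise sparsity applies to every $S_t$ with $t\le t_0$.

For rich $I$, (4) gives $v_t\ge\lambda(v_{t-1}-t)$, and so $\lambda^{-t}v_t\ge c_0/2\ge1$. For $I=\{0,\dots,k\}$, no $S_t$ is tight. Averaging $e(S_t)\le2v_t-2$ with the sparsity bound gives $e(S_t)\le(2-\eta/2)v_t-1$, and (5) yields $v_t\ge\lambda v_{t-1}$. In both cases $v_{t_0}\ge\lambda^{t_0}\ge v_*$, which proves the claim.

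When $v_{t_0}\ge v_*$, some translate $I+ik$ with $|i|\le t_0$ carries at least $2c_0$ distinct states. One of its halves is rich and has length at most $\lceil|I|/2\rceil$. Starting from $\{0,\dots,k\}$ and repeating $\lceil\log_2(k+1)\rceil$ times, we reach a rich interval of length one, which is impossible. Each round moves the interval by at most $t_0k$, so all indices stay in range. $\square$

Now let $G$ be $\eta$-sparse. Let $\delta$ be the probability that $Y_0\to Y_1$ is not an edge, and $\chi$ the probability that $Y_0,Y_1$ lie in no common tight set. On the latter event, Lemma 2 with $y_n=Y_{n/k}$ shows that one of $O(Tk)$ pairs at lag $1$ or $1+1/k$ is not an edge.

By Markov's inequality, $\int_{-T}^{T+2}V>(k/\log k)^2$ has probability at most $(2T+2)\sigma k^{-2}\log^2k$. Outside this single event we apply Lemma 1 with $h=1/k$ and a union bound. For every $k\ge2$ we obtain
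$$
\chi\le C_\eta\log k\,\Big(k\delta+\frac{L^2}k+\frac{\sigma\log^2k}{k^2}\Big). \tag{6}
$$
Fix $\eta$ and $a>0$, and take $k=\lceil N^{a'}\rceil$ with $a'<a$ arbitrarily close to $a$. Then
$$
\delta\le N^{-a+o(1)}\ \text{ and }\ \chi\ge N^{-o(1)}\quad\Longrightarrow\quad\sigma\ge N^{2a-o(1)}. \tag{7}
$$

### D. Realization by clocks

A *flow* is a probability distribution on pairs of states with equal marginals. A *program* of period $m\ge3$ and length $n$ is a sequence of closed walks $\omega^0,\dots,\omega^n\in\{1,\dots,N\}^{\mathbb Z_m}$ in which consecutive walks differ in at most one site, and $\omega^n_i=\omega^0_{i+1}$. It rotates a closed walk by changing one site at a time. It *uses* the pairs $(\omega^j_i,\omega^j_{i+1})$. Inequalities between matrices are entrywise.

*Lemma 3:* Fix $m,n,C_0$. Let $F\ge N^{-C_0}$ be a flow and let $\Lambda\ge1$. Suppose that for every flow $F'$ with $|F'-F|\le F/2$ there is a random program such that

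(i) the law of a uniformly chosen edge of $\omega^0$ is within $F/8$ of $F'$;

(ii) each pair $(a,b)$ is used with probability at most $\Lambda F_{ab}$.

Then $F$ has a realization with $\sigma\le C\Lambda^2L$.

*Proof:* Let $d=1/\lceil100n\Lambda\rceil$. Extend a program to all integers $j$ by $\omega^{j+n}_i=\omega^j_{i+1}$. On $[0,1)$ let $j(\tau)$ equal $0$ for a time $1-(n-1)d$, and then $1,\dots,n-1$ for a time $d$ each. Extend it by $j(\tau+1)=j(\tau)+n$. The function $y(\tau)=\omega_0^{j(\tau)}$ has period $m$.

The clock is a random walk $\tau_t$ on the ring $R^{-1}\mathbb Z/m\mathbb Z$, where $R$ is a multiple of $1/d$. It steps forward at rate $2R$ and backward at rate $R$, so it dissipates $R\log2$. We observe $y(\tau_t)$. Its displacement $\Delta$ in unit time satisfies $\mathbb P(|\Delta-1|\ge d)\le2e^{-cRd^2}$, by the Poisson tail bound. Choose $R=O(L/d^2)$ so that this is at most $N^{-C_0}/100$.

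If $|\Delta-1|<d$, the observed pair is $(\omega_0^j,\omega_1^{j'})$ with $|j-j'|\le1$. These two walks differ in at most one site, so the program uses this pair. If moreover $\tau_0\in[i+d,\,i+1-nd)$ for an integer $i$, the pair is $(\omega^0_i,\omega^0_{i+1})$. This last condition fails with probability $(n+1)d$, independently of the program. By (i) and (ii), the two-time law averaged over programs is within $F/4$ of $F'$.

We remove the error by convex cancellation [15]. Let $\mathcal K$ be the convex hull of the two-time laws of this clock under all labelings of its sites. It is a polytope. Let $\mathcal U$ be the set of matrices $U$ with $|U|\le F$, total sum zero, and $\sum_bU_{ab}=\sum_bU_{ba}$ for all $a$. We have shown that
$$
F+\tfrac12\mathcal U\subset\mathcal K+\tfrac14\mathcal U .
$$
Comparing support functions gives $F+\frac14\mathcal U\subset\mathcal K$.

Let $\pi$ be the marginal of $F$. For small $\rho>0$, the flow $F^*=e^\rho F-(e^\rho-1)\pi\pi^T$ thus lies in $\mathcal K$. It is the two-time law of a finite disjoint union of labeled rings, with some stationary law $\mu>0$. Add jumps $\alpha\to\beta$ at rate $\rho\mu_\beta$. The process becomes irreducible, and its two-time law becomes $e^{-\rho}F^*+(1-e^{-\rho})\pi\pi^T=F$. Adding equal flux to both directions of an edge does not increase entropy production, so $\sigma\le R\log2$. $\square$

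## II. APPLICATIONS

As in the random energy model [16], and in the related scaling limit of Ref. [17], we sort entries by their *level* $\ell_{ab}=g_{ab}/\sqrt L$. The normalized weights are
$$
W_{ab}=Q_{ab}/\langle Q_{ab}\rangle=N^{s\ell_{ab}-s^2/2}.
$$
For $a\ne b$ and $x>0$, Gaussian tail bounds and a shift of the mean give
$$
\mathbb P(\ell_{ab}>x)\le N^{-x^2/2},\qquad\mathbb P(\ell_{ab}>x,\ \ell_{ba}>x)\le N^{-x^2/(1-\gamma)}, \tag{8}
$$
$$
\langle W_{ab}\,\varphi(\ell_{ab},\ell_{ba})\rangle=\langle\varphi(\ell_{ab}+s,\ \ell_{ba}-\gamma s)\rangle . \tag{9}
$$
The second probability in (8) is zero when $\gamma=1$.

We use Bernstein's inequality in two forms. A sum of independent variables in $[0,b]$, with total mean $E$, lies within $L\sqrt{Eb}+L^2b$ of $E$, except with probability smaller than any power of $N$. A sum of independent centered $N\times N$ matrices $Z_i$ with $\|Z_i\|\le b$ has norm at most $C(\sqrt{vL}+bL)$ w.h.p., where $v$ bounds the norms of $\sum\langle Z_iZ_i^T\rangle$ and $\sum\langle Z_i^TZ_i\rangle$ [18].

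For $s<\sqrt2$, fix $z$ with $\sqrt2<z<1/s+s/2$, and put $\kappa=1+s^2/2-sz>0$. An entry is *giant* if its level exceeds $z$, so all other weights are at most $N^{1-\kappa}$. An unordered pair is giant if one of its entries is. A state in no giant pair is *ordinary*.

An entry is giant with probability at most $N^{-z^2/2}$, and $z^2/2>1$. By first moments, w.h.p. no diagonal entry is giant, and the giant pairs form a forest that covers $O(N^{1-c})$ states and has components of size at most a constant $D$. By (9) and Bernstein's inequality, w.h.p.
$$
\text{the non-giant weights in every row and column sum to }(1+o(1))N. \tag{10}
$$
At fixed $\epsilon$ the same statements hold with $s=(2\epsilon L)^{-1/2}$ and $z=3$, and w.h.p. there are no giant entries.

### A. Below the critical locus

*Proof of Theorem 1:* First let $1<s<\sqrt2$, and fix $x$ with $\max\{1,(1-\gamma)s/2\}<x<s$. For $a\ne b$, put $a\to b$ in a graph $G_0$ if $\ell_{ab}>z$ or $\ell_{ab}>x\ge\ell_{ba}$.

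A pair carries two edges only if both entries are giant. So for $j=1,2$ it carries at least $j$ edges with probability at most $2N^{-jc_1}$, where $c_1=\min(x^2/2,z^2/4)>1/2$. For bounded $v$, the expected number of $v$-sets spanning at least $e$ edges is $O(N^{v-c_1e})$. Hence w.h.p. $G_0$ is $\eta$-sparse with $\eta=2-1/c_1$.

If two tight sets $S,S'$ intersect, sparsity gives $e(S\cap S')\le2|S\cap S'|-1$. Then
$$
e(S\cup S')\ge e(S)+e(S')-e(S\cap S')\ge2|S\cup S'|-1,
$$
and the union, of size at most $2/\eta\le v_*$, is tight. The maximal tight sets are therefore disjoint. Form $G$ by deleting the non-giant edges inside them, at most $1/\eta$ per row. A tight set $S$ of $G$ would be tight in $G_0$, and so would span only giant edges in $G$. The forest property allows at most $2|S|-2$ of these. Thus $G$ has no tight sets, and $\chi=1$.

Every entry outside $G$ is non-giant. Apart from $O(1)$ entries per row, it has $\ell_{ab}\le x$ or $\ell_{ba}>x$. By (9), these two events contribute at most $N^{-(s-x)^2/2}$ and $N^{-(x+\gamma s)^2/2}$ to $\langle W_{ab}\rangle$. Our choice of $x$ ensures $x+\gamma s>s-x>0$. The pairs that meet a given row are independent, so Bernstein's inequality and (10) give
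$$
\delta\le\max_a\sum_{b:\,(a,b)\notin G}M_{ab}\le CN^{-(s-x)^2/2}+CL^2N^{-\kappa}.
$$
By (7), every realization has $\sigma\ge N^{\min\{(s-x)^2,\,2\kappa\}-o(1)}$. Let $x$ decrease to its lower limit and $z$ to $\sqrt2$. Then $2\kappa\to(\sqrt2-s)^2$, and the exponent tends to $\theta^2$.

Now let $s\ge\sqrt2$. Let $G$ consist of all entries of level above $x$, including loops. Put $c_1=x^2/2$ and $c_2=x^2/\max(1,1-\gamma)\le 2c_1$. Since $\gamma>-1$, we can choose $x<\sqrt2$ with $c_1+c_2>2$, and then $c_2>1$.

By (8), $e$ prescribed edges are present with probability at most $N^{-c_2e/2}$. For odd $e$, the probability is at most $N^{-c_1-c_2(e-1)/2}$. Hence w.h.p. $G$ is $(2-2/c_2)$-sparse. It has no tight set of size $v\ge2$, because $v-c_1-c_2(v-1)<0$. So $\chi\ge\mathbb P(Y_0\ne Y_1)$.

W.h.p. every row has an off-diagonal level at least $\sqrt2-o(1)$, while all diagonal levels are at most $\sqrt2+o(1)$. Thus $\chi\ge\min_a(1-M_{aa})\ge N^{-o(1)}$, and every row of $W$ sums to at least $N^{1-(s-\sqrt2)^2/2-o(1)}$. By (9) and Bernstein's inequality, the weights outside $G$ sum to at most $CN^{1-(s-x)^2/2}$ in each row. So $\delta\le N^{-c}$, and (7) applies. $\square$

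### B. Matching realizations

Let $s<\sqrt{3/2}$. The condition $\gamma>\gamma_*(s)$ is equivalent to $(1/s+s/2)^2>2(1-\gamma)$. It allows us to choose $z^2>2(1-\gamma)$, and then by (8) w.h.p. no pair has two giant entries.

For other $\gamma$, define the *capped model* by lowering both levels to $z$ in every pair with two giant entries. Such a pair is still called giant, but its entries are not. Capping changes only $O(N^{1-c})$ rows of $M$.

*Lemma 4:* Consider either of the following settings.

(a) The parameters $s<\sqrt{3/2}$ and $0<x<1$ are fixed, with $x\le s$, and either $\gamma>\gamma_*(s)$ or the model is capped.

(b) The parameter $\epsilon$ is fixed and $\gamma$ is arbitrary.

Then w.h.p. $c/N\le\pi_a\le C/N$ for all $a$, and the hypotheses of Lemma 3 hold with $\Lambda=L^CN^{(s-x)^2/2}$ in (a), and with $\Lambda=C$ in (b).

The proof is in Appendices A and B.

*Proof of Theorem 2 and of the upper bound in Theorem 3:* Combine Lemmas 3 and 4. In setting (a), take $x=s$ if $s<1$, and $x$ arbitrarily close to $1$ if $s\ge1$. $\square$

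### C. The logarithmic floor

*Proof of the lower bounds in Theorem 3:* In any realization, let the random vectors $p$ and $q$ be the conditional laws of $Y_0$ and $Y_1$ given $X_{1/2}$. Write $\mathbb E$ for the average over $X_{1/2}$. By the Markov property, $F=\mathbb E[pq^T]$.

The path law on $[0,\frac12]$ and its time reversal have relative entropy $\sigma/2$, in either order. Project onto the initial hidden state and the final observed state. By stationarity, this gives the laws of $(X_{1/2},Y_1)$ and $(X_{1/2},Y_0)$ respectively. Data processing then yields
$$
\mathbb E\sum_a(p_a-q_a)\log\frac{p_a}{q_a}\le\sigma. \tag{11}
$$
Set $H=\sqrt N/L^2$, $p'_a=p_a1\{p_a\le Hq_a\}$ and $q'_a=q_a1\{q_a\le Hp_a\}$. Then $\|p'\|_2^2$ and $\|q'\|_2^2$ are at most $H\,p\cdot q$, and $\mathbb E[p\cdot q]=\operatorname{tr}F$. By (11), the expected total mass removed from $p$ and $q$ is at most $\sigma/((1-H^{-1})\log H)$. For the matrix $\Xi_{ab}=\operatorname{sign}g_{ab}$ it follows that
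$$
\sum_{a,b}F_{ab}\Xi_{ab}\le\|\Xi\|\,H\operatorname{tr}F+\frac{\sigma}{(1-H^{-1})\log H}. \tag{12}
$$

W.h.p. $\|\Xi\|\le C\sqrt{NL}$, by the matrix Bernstein inequality. Lemma 4, (10) and Markov's inequality give $\operatorname{tr}F\le CN^{-2}\sum_aW_{aa}\le L/N$ w.h.p. So the first term on the right of (12) tends to zero.

By (9), (10) and Bernstein's inequality, every row of $M$ gives the entries with $g_{ab}<0$ a total probability at most $\mathbb P(g_{12}<-1/\sqrt{2\epsilon})+o(1)$. The left side of (12) is thus at least $\operatorname{erf}(1/(2\sqrt\epsilon))-o(1)$, which tends to $1$ when $s$ is fixed. Since $\log H\sim L/2$, both bounds follow. $\square$

This proof also applies to the capped model. So does the proof of Theorem 1, run with a threshold for giant entries below the cap. For the capped model, (2) therefore holds for every $\gamma>-1$, provided $s\le6/5$ and $s(1-\gamma)\le2$.

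## III. CONCLUSION

The transition matrices of Ref. [3] certify far more dissipation than $\Sigma$ reports. At fixed $\epsilon$ and $\gamma=-1$ the sampled pairs obey detailed balance, yet every realization dissipates at least $c\log N$. For $\gamma>-1$ and fixed $\epsilon/\epsilon_c<1$, the cost is at least a power of $N$. In the range of the Corollary, no bound computed from $M$, and valid for all its realizations, can have a larger exponent than (2).

For $\gamma>-1/8$, this makes $\epsilon_c$ the location of a sharp transition in the minimal dissipation. The transition does not come from slow mixing, since the bound (A2) below holds on both sides of it. Its agreement with the spectral criterion of Refs. [3,4] reflects a property of lognormal weights. That criterion is $\log\langle W^2\rangle\sim\log N$, ours is $2\langle W\log W\rangle\sim\log N$, and both left sides equal $1/(2\epsilon)$.

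We have not determined the exponent for $s>6/5$, or for the uncapped model with $\gamma\le\gamma_*(s)$. The results are also asymptotic. The mean EEG parameters in Ref. [3] correspond to $s\approx1.13$ and $N\approx165$, and our bounds give no useful number at that size.

## References

[1] É. Roldán and J. M. R. Parrondo, "Estimating dissipation from single stationary trajectories," *Phys. Rev. Lett.* 105, 150607 (2010).

[2] C. W. Lynn *et al.*, "Broken detailed balance and entropy production in the human brain," *PNAS* 118, e2109889118 (2021).

[3] F. Mosam and E. De Giuli, "Entangled criticality and irreversibility in random Markov dynamics," arXiv:2602.04905 (2026).

[4] F. Mosam, D. Vidaurre, and E. De Giuli, "Breakdown of random matrix universality in Markov models," *Phys. Rev. E* 104, 024305 (2021).

[5] D. J. Skinner and J. Dunkel, "Improved bounds on entropy production in living systems," *PNAS* 118, e2024300118 (2021).

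[6] J. Ehrich, "Tightest bound on hidden entropy production from partially observed dynamics," *J. Stat. Mech.* 083214 (2021).

[7] M. Aznagulov, "Thermodynamic realizability of hidden Markov processes: attainment, observable certificates, an architecture-independent floor, and the price of architecture," arXiv:2609.14623 (2026).

[8] M. T. Bauer, U. Seifert, and J. van der Meer, "Stroboscopic measurements in Markov networks: exact generator reconstruction vs. thermodynamic inference," arXiv:2412.15642 (2024).

[9] P. Raux, A. M. Maier, and U. Seifert, "Lower bounds on entropy production from dynamical correlation functions," arXiv:2608.03619 (2026).

[10] H. Ma, W. Zhang, and J. Gu, "Inferring entropy production from correlation asymmetry," arXiv:2611.38858 (2026).

[11] J. A. Owen, A. Kolchinsky, and D. H. Wolpert, "Number of hidden states needed to physically implement a given conditional distribution," *New J. Phys.* 21, 013022 (2019).

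[12] A. C. Barato and U. Seifert, "Cost and precision of Brownian clocks," *Phys. Rev. X* 6, 041053 (2016).

[13] A. Dechant and S.-i. Sasa, "Continuous time reversal and equality in the thermodynamic uncertainty relation," *Phys. Rev. Research* 3, L042012 (2021).

[14] E. Babson, C. Hoffman, and M. Kahle, "The fundamental group of random 2-complexes," *J. Amer. Math. Soc.* 24, 1 (2011).

[15] H. Rådström, "An embedding theorem for spaces of convex sets," *Proc. Amer. Math. Soc.* 3, 165 (1952).

[16] B. Derrida, "Random-energy model: an exactly solvable model of disordered systems," *Phys. Rev. B* 24, 2613 (1981).

[17] E. De Giuli, "Scaling limit of the Random Language Model," arXiv:2606.28105 (2026).

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.* 12, 389 (2012).

[19] J. Spencer, "Counting extensions," *J. Combin. Theory A* 55, 247 (1990).

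[20] J. H. Kim and V. H. Vu, "Concentration of multivariate polynomials and its applications," *Combinatorica* 20, 417 (2000).

## Appendix A: Mixing estimates for Lemma 4

All statements here hold w.h.p. in either setting of Lemma 4. Let $A_{ab}=\min(1,2W_{ab}/N)$. By (10) and the bound $D$ on components, $M\le A$, and $A$ has bounded row and column sums.

Let $B$ be the matrix $W/N$ with its giant entries set to zero, and let $\Pi$ have all entries $1/N$. Before capping, (9) gives $\langle B\rangle=(1-O(N^{-c}))\Pi$. Apply the matrix Bernstein inequality with one summand per unordered pair or diagonal entry, and $b,v=O(N^{-\kappa})$. This gives $\|B-\Pi\|=O(N^{-c})$. Capping adds to $B$ a matrix of norm at most $DN^{-\kappa}$, so the estimate persists.

Write $A=2\Pi+K$, where $K=2(B-\Pi)+A_{\rm g}$ and $A_{\rm g}$ holds the giant entries. These form an oriented forest, so $A_{\rm g}^D=0$, and $\|A_{\rm g}\|\le D$. Hence $\|K^D\|=O(N^{-c})$, and $\|K^t\|\le1/N$ for some constant $t$. Now
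$$
A^t=K^t+2\sum_{j=0}^{t-1}A^{t-1-j}\,\Pi\,K^j .
$$
The absolute row and column sums of $A$ and $K$ are bounded, so every term has entries $O(1/N)$. Therefore
$$
A^j\le C_j/N\qquad\text{for each fixed }j\ge t. \tag{A1}
$$

A row of $M^t$ thus has Euclidean norm $O(N^{-1/2})$, and has mass $1-o(1)$ on ordinary states. On ordinary rows, $M=(1+o(1))B$. Since $\|B-\Pi\|=o(1)$, every row of $M^{t+1}$ is within $o(1)$ of the uniform law in $\ell^1$.

Condition on the giant pairs and their weights. The other pairs remain independent, and by (9) their weights have conditional mean $1+o(1)$. Applying Bernstein's inequality to the ordinary rows shows that every column of $M$ sums to at least $1/2$. The columns of $M^t$ then sum to at least $2^{-t}$ and have entries at most $C/N$. Writing $M^{2t+1}=M^{t+1}M^t$ gives
$$
c/N\le M^{2t+1}\le C/N. \tag{A2}
$$
This implies $c/N\le\pi_a\le C/N$. Since all levels lie in $[-3,3]$, it also gives $F\ge N^{-C}$.

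Call an entry *light* if $A_{ab}\le N^{-1/4}$, and let $\hat A$ be the light part of $A$. Then
$$
\frac1N\sum_{a,b}(A-\hat A)_{ab}=o(1),\qquad(\hat A^2)_{aa'}\le CL^2N^{-1/2}\quad(a\ne a'). \tag{A3}
$$
The first quantity has mean at most $2\langle W\,1\{W>N^{3/4}/2\}\rangle$. By (9) this tends to zero, because $s^2/2<3/4$. For the second, before capping, the terms $\hat A_{ab}\hat A_{ba'}$ with $b\ne a,a'$ are independent, at most $N^{-1/2}$, and of mean at most $4/N^2$. Bernstein's inequality applies. The two omitted terms and those changed by capping add $O(N^{-1/2})$.

## Appendix B: Construction of the programs in Lemma 4

### 1. The initial walk

Let $F'$ be a flow within $F/2$ of $F$, with marginal $\pi'$, and put $M'_{ab}=F'_{ab}/\pi'_a$. Then $M/3\le M'\le3M$, so (A2) holds for $M'$ with other constants. Doeblin's contraction, followed by the upper bound in (A2), gives $(M'^j)_{ab}=\pi'_b(1+O(e^{-cj}))$ for $j\ge2t+1$.

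Draw a closed walk $(a_0,\dots,a_{m-1})$ with probability proportional to $\prod_iM'_{a_ia_{i+1}}$. The normalizing constant is $1+O(e^{-cm})$, and each edge has law $F'(1+O(e^{-cm}))$. Fix $m\ge4t+10$ so large that these relative errors are below $1/100$.

Call position $j$ *good* if $a_j$ is ordinary, the next two edges are light, and $a_j\ne a_{j+2}$. Given any values of $(a_0,a_1)$, the triple starting at $j=\lfloor m/2\rfloor$ equals $(b,b',b'')$ with probability at most $CN^{-1}A_{bb'}A_{b'b''}$. This position is therefore good with probability $1-o(1)$. Indeed, there are $o(N)$ non-ordinary states, edges that are not light are controlled by (A3), and $N^{-1}\sum_{b,b'}A_{bb'}\hat A_{b'b}=O(N^{-1/4})$.

Condition on the existence of a good position. This changes each edge probability by a factor $1+o(1)$, uniformly. Then rotate the walk so that position $0$ is good, and call it $\omega^0$. Rotation does not affect a uniformly chosen edge, so condition (i) of Lemma 3 holds.

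The law of $\omega^0$ is at most $C\nu$, where
$$
\nu(a)=\hat A_{a_0a_1}\hat A_{a_1a_2}\prod_{i=2}^{m-1}A_{a_ia_{i+1}}\;1\{a_0\text{ ordinary},\ a_0\ne a_2\}.
$$
This measure does not depend on $F'$. By (A1) and (A3), its total mass is $O(1)$, and
$$
\nu(a_i=b)\le C/N,\qquad\nu(a_0=b,\ a_2=b')\le CL^2N^{-3/2}. \tag{B1}
$$

### 2. The template

We first describe the program with symbols in place of states. Start from the *main* symbols $a_0,\dots,a_{m-1}$. Make $r$ sweeps through the sites in the order $1,2,\dots,m-1,0$, writing a new *fresh* symbol at each visit. The symbols of one sweep form a *layer*. Finish with a sweep in the order $m-1,\dots,0$, writing $a_{i+1}$ at site $i$. The length is $n=(r+1)m$, and the constant $r\ge3$ is chosen below.

A used edge is *auxiliary* if it has a fresh end. The other used edges belong to $\omega^0$. Read backward, the last sweep erases the main symbols in the same order as the first sweep does. So each of the two outer layers contains exactly one symbol $b$ with two main neighbors, namely $a_0\to b\to a_2$. Every other fresh symbol has at most one main neighbor, and points to it. Two fresh symbols are joined by at most one edge.

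Consider $e\ge1$ auxiliary edges, covering $u$ fresh symbols and a set $S$ of main symbols. If they miss some layer, then
$$
e\le\begin{cases}2u-3,&S=\emptyset,\\ 2u-1,&\{a_0,a_2\}\not\subset S,\\ 2u,&\text{always.}\end{cases} \tag{B2}
$$
To see this, list the main symbols first. Next list the layers before the missed one in the order written. Then list the layers after it in the order in which they appear when the program runs backward. Each listed fresh symbol has exactly two edges to earlier symbols, which gives $e\le2u$. The first covered fresh symbol contributes two only if $a_0,a_2\in S$. If $S=\emptyset$, it contributes none, and the second contributes at most one.

If the edges meet every layer, then $u\ge r$ and $e\le2u+m$. This follows from the forward order, which counts all auxiliary edges except the $m$ created in the last sweep.

### 3. Filling the template

Put $x=0$ in setting (b), and condition on the giant pairs and their weights. An ordered pair of distinct states with an ordinary end is *open* if its level exceeds $x$. This has conditional probability $p\ge cL^{-1/2}N^{-x^2/2}$, so $Np^2\ge N^c$. In setting (b), $p\ge1/3$. Choose $r$ so large that
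$$
N^{-u}p^{-e}\le(Np^2)^{-r}N^{m/2}\le N^{-2} \tag{B3}
$$
for sets of edges that meet every layer.

Split the ordinary states, apart from $O(1)$ of them, into $m+1$ blocks. Split each block into $rm$ cells, one for each fresh symbol, with all cells of the same size $\Theta(N)$. Every walk in the support of $\nu$ misses some block, and its states $a_0,a_2$ differ in some binary digit. Its *class* records the first such block, the first such digit, and the value of that digit in $a_0$. There are $O(L)$ classes.

A *filling* of the walk assigns to each fresh symbol a state from its cell in that block, so that all auxiliary edges are open. Our random program is $\omega^0$ with a uniformly chosen filling.

Fix a class, and condition also on all weights with both ends outside its block. This fixes $\nu$ on the class, and we may assume that its restriction satisfies (B1). The openness indicators relevant to the class are independent Bernoulli($p$) variables, because no pair can occur in both directions. For the edges $a_0\to b\to a_2$, this is what the binary digit ensures. Each indicator can serve only one edge of the template.

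Counting fillings is an extension problem of the kind studied by Spencer [19]. We use the Kim–Vu inequality [20] in the following form. Let $\Psi$ be a multilinear polynomial of bounded degree, with nonnegative coefficients, in at most $N^2$ independent Bernoulli variables. Let $E'$ be the largest mean of a partial derivative of positive order, and $E=\max(E',\langle\Psi\rangle)$. Then
$$
|\Psi-\langle\Psi\rangle|\le L^C\sqrt{EE'},
$$
except with probability smaller than any power of $N$. We may therefore take union bounds over all walks, classes and pairs.

The number of fillings of a walk has a mean $\mathcal X$ that is the same for all walks. A nonzero derivative in $e\ge1$ variables fixes the states of the $u$ fresh symbols they cover, so its mean is at most $C\mathcal XN^{-u}p^{-e}$. By (B2) and (B3), this is $O(\mathcal XN^{-c})$. Hence every walk has at least $\mathcal X/2$ fillings.

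### 4. The probability of using a pair

Fix a class, an auxiliary edge of the template, and a pair $(b,b')$. Define
$$
\Psi=\frac1{\mathcal X}\sum_{a\text{ in the class}}\nu(a)\,n_a ,
$$
where $n_a$ counts the assignments of the fresh symbols to their cells that send this edge to $(b,b')$ and make all other auxiliary edges open. The probability that the program has this class and sends this edge to $(b,b')$ is at most $C\Psi$.

A derivative of $\Psi$ of order $e-1\ge0$ fixes the ends of $e$ auxiliary edges, including the chosen one. Its mean is at most $CN^{-u}p^{-e}$ times the $\nu$-mass of the walks with the prescribed states on $S$. If a layer is missed, (B1) and (B2) bound this, up to a constant, by
$$
\begin{aligned}
N^{-u}p^{-(2u-3)}&=\frac{(Np^2)^{2-u}}{N^2p}&&\text{if }S=\emptyset\ (\text{so }u\ge2),\\
N^{-1-u}p^{-(2u-1)}&=\frac{(Np^2)^{1-u}}{N^2p}&&\text{if }S\ne\emptyset,\ \{a_0,a_2\}\not\subset S,\\
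L^2N^{-3/2-u}p^{-2u}&=\frac{L^2(Np^2)^{1/2-u}}{N^2p}&&\text{if }\{a_0,a_2\}\subset S.
\end{aligned}
$$
If every layer is met, (B3) gives $O(N^{-2})$. In all cases the mean is $O(L^2/(N^2p))$, and the Kim–Vu inequality yields $\Psi\le L^C/(N^2p)$. In setting (b) we have $\mathcal X\ge cN^{rm}$. Setting all indicators to one and using (B1) then bounds the sum of $\Psi$ over classes by $C/N^2$. None of these estimates involves $F'$.

A pair used as an auxiliary edge is open. Its tail is a fresh state or $a_0$, and so is ordinary. By (10) and the lower bound on $\pi$,
$$
F_{bb'}\ge cN^{-2}N^{sx-s^2/2}.
$$
Sum over classes and template edges. The pair is used as an auxiliary edge with probability at most $L^CN^{(s-x)^2/2}F_{bb'}$ in setting (a). In setting (b), where $N^{-s^2/2}=e^{-1/(4\epsilon)}$, the bound is $CF_{bb'}$. By (i), the pair is an edge of $\omega^0$ with probability at most $2mF_{bb'}$. This proves condition (ii) of Lemma 3, and with it Lemma 4. $\square$
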